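# Relative entropy and optimization without merging

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian agent repeatedly chooses an action and observes an outcome that he does not control. The sets of actions and outcomes are finite and payoffs are bounded. Lehrer and Smorodinsky (2000) showed that, outside an event of small probability, his long-run payoff is nearly that of the truly optimal strategy on every path where the relative entropy of his belief is close to zero. We give a short, self-contained proof, which applies one exponential inequality twice: under the truth and under the belief. It yields an explicit entropy threshold, and a horizon and a discount factor common to all payoff functions with a given bound. As in the original proof, the exceptional event depends on the payoff function and on the optimal strategies. The printed statement places this event before the payoff function, and we show by an example that it is false if read literally.

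*Keywords:* Relative entropy; Sequential decision problems; Change of measure

## 1. Introduction

Suppose that two agents face the same stream of outcomes and the same payoffs. One knows the law of the stream, and the other has only a subjective belief about it. At every stage each takes the action that is best according to his own forecast. How far apart can their long-run payoffs be?

Lehrer and Smorodinsky (2000, Theorem 1) answer this question path by path. They define the relative entropy at a path as the lower exponential growth rate of the likelihood ratio of the belief to the truth. With bounded payoffs, and outside an event of small probability, the two agents earn almost the same wherever this rate is close to zero.

Their proof passes through merging of opinions. To get from entropy to merging, they truncate the one-stage likelihood ratios, apply a strong law of large numbers and invoke estimates from Lehrer and Smorodinsky (1996). To get from merging to payoffs, they use a continuity lemma, a lemma on densities, the strong law again and Egoroff's theorem.

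We show that none of these steps is needed. Each agent considers it exponentially unlikely that the other will outperform him by a fixed margin. For the informed agent this assessment is correct. For the subjective agent it may be wrong. However, on histories of length $T$ whose likelihood ratio is at least $e^{-\delta T}$, he understates probabilities by a factor of at most $e^{\delta T}$. When $\delta$ is small, an exponentially small probability remains so after multiplication by this factor, and summing over $T$ proves the theorem. The forecasts of the two agents are never compared.

One point in the statement needs correction. As printed, it provides one event of high probability for all payoff functions simultaneously, and Example 2 shows that such an event need not exist. The original proof selects both the event and the horizon after the payoff function and the strategies have been fixed. We prove that version and somewhat more: only the event depends on them, and every other quantifier keeps its printed place.

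The ingredients of the argument are known. The exponential inequality is that of Hoeffding (1963) and Azuma (1967). Vovk (2023, Theorem 6.5; 2025, Corollary 6) uses it to compare a Bayes-optimal strategy with a rival under a single system of forecasts. Transferring exponentially small probabilities through a bound on the likelihood ratio is a standard device in the study of posterior consistency; see Schwartz (1965), Barron (1988) and, under the name of remote contiguity, Kleijn (2017, Section 3). The closest argument we know is that of Leike (2016, Theorem 3.51). He compares the prediction errors of two forecasters by a martingale estimate under the belief, and carries the conclusion over to the truth by assuming absolute continuity. Our contribution is to observe that an exponential version of this transfer proves the pathwise theorem directly.

Short proofs are also available for some neighboring results. Gossner and Tomala (2008) bound the expected forecast error, and with it the cost of learning, by the relative entropy of the finite-horizon marginals. Ryabko and Hutter (2006) obtain accuracy of forecasts on average when the likelihood ratio has a suitable subexponential lower bound on all paths. These hypotheses concern the process as a whole, whereas the hypothesis here may hold on some paths and fail on others.

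Section 2 contains two examples. Section 3 sets out the model and the theorem, and Section 4 proves it. Section 5 adds two complements that the proof does not use.

## 2. Motivating examples

In both examples the outcome $\omega_t$ of stage $t$ is $1$ or $-1$, the truth is $\mu$ and the belief is $\tilde\mu$. The first example suggests the rate of exchange between entropy and payoff.

**Example 1.** The outcomes are i.i.d. with mean $x\in(0,1)$, but the agent believes that they are tosses of a fair coin. He chooses $a\in\{-1,1\}$ and receives $Ma\omega_t$. The truly optimal action is $1$. The agent is indifferent and may always choose $-1$, in which case his average loss converges almost surely to $2Mx$. The relative entropy is almost surely $-k(x)$, where

$$k(x)=\tfrac{1+x}{2}\log(1+x)+\tfrac{1-x}{2}\log(1-x)=\tfrac{x^2}{2}+O(x^4).$$

A small loss $\varepsilon$ thus goes with a relative entropy of about $-\varepsilon^2/(8M^2)$.

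The second example shows that the exceptional event must be allowed to vary with the payoff function, even when optimal actions are unique.

**Example 2.** Let $\mu$ be the law of a fair coin. Under $\tilde\mu$ let the outcomes be independent with means $b_t=1/(t+1)$. The likelihood ratio after $T$ stages is $\prod_{t\le T}(1+b_t\omega_t)$. Its factors tend to $1$, so the relative entropy is zero on every path.

Let the actions be $0$ and $1$. For each sequence $z\in\{-1,1\}^{\mathbb N}$ define

$$u^z_t(a,\omega)=a\,(z_t\omega_t+b_t/2),$$

so that $|u^z_t|<2$. Action $1$ has expected payoff $b_t/2$ under $\mu$ and $b_t(z_t+1/2)$ under $\tilde\mu$. Hence the informed agent always chooses $1$, while the subjective agent chooses $0$ exactly when $z_t=-1$. On the path $\omega=z$ he loses more than $1$ at each such stage.

Every event of positive $\mu$-probability contains a sequence $z$ in which $-1$ has limiting frequency $1/2$. At that sequence, with payoff function $u^z$, the average loss exceeds $1/4$ for all large horizons. So no event of positive probability can serve all payoff functions at once.

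## 3. Model and results

We use the model and notation of Lehrer and Smorodinsky (2000).

### 3.1. The decision problem

The outcomes form a finite set $\Omega$ and the actions a finite set $A$. For $\omega\in\Omega^{\mathbb N}$, let $P_t(\omega)$ be the cylinder of sequences that agree with $\omega$ up to stage $t$. These cylinders are the atoms of an algebra $\mathcal F_t$, with $\mathcal F_0$ trivial, and together they generate the $\sigma$-algebra $\mathcal F$. For a probability measure $\nu$ on $(\Omega^{\mathbb N},\mathcal F)$, write $\nu_t$ for the conditional law of $\omega_t$ given the earlier outcomes. After histories of $\nu$-probability zero it is fixed arbitrarily.

A payoff function is a sequence $u=(u_t)_{t\ge1}$ of maps $u_t:A\times\Omega^{\mathbb N}\to\mathbb R$ such that each $u_t(a,\cdot)$ is $\mathcal F_t$-measurable. It is *$M$-bounded* if $|u_t|\le M$ for all $t$.

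A pure strategy $f$ selects the action of stage $t$ as a function of $\omega_1,\dots,\omega_{t-1}$. Its own past actions are determined by these outcomes and need not be listed. We write $u_t(f)$ for the resulting stage payoff, which is $\mathcal F_t$-measurable. The strategy is *$\nu$-optimal* if after every history its action maximizes the $\nu_t$-expected stage payoff. Any such strategy is denoted $f_\nu$.

### 3.2. Long-run payoffs

For a horizon $T\in\mathbb N$ and a discount factor $r\in(0,1)$, put

$$U_T(f)=\frac1T\sum_{t=1}^T u_t(f),\qquad U_r(f)=(1-r)\sum_{t=1}^\infty r^t u_t(f).$$

Their values at $\omega$ are written $U_T(f,\omega)$ and $U_r(f,\omega)$.

### 3.3. Entropy and optimality

**Definition 1** (Lehrer and Smorodinsky, 2000). The *relative entropy* of the belief $\tilde\mu$ with respect to the truth $\mu$ at $\omega$ is

$$h(\omega)=\liminf_{T\to\infty}\frac1T\log\frac{\tilde\mu(P_T(\omega))}{\mu(P_T(\omega))}.$$

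Here $0/0=0$, and infinite values are allowed.

**Theorem 1.** *Let $\mu$ and $\tilde\mu$ be probability measures on $(\Omega^{\mathbb N},\mathcal F)$, let $M,\varepsilon,\gamma>0$, and let $0<\delta<\varepsilon^2/(8M^2)$. There are a stage $T_0$ and a discount factor $r_0<1$ with the following property. For every $M$-bounded payoff function $u$ and every choice of $f_\mu$ and $f_{\tilde\mu}$, there is an event $\overline\Omega$ with $\mu(\overline\Omega)\ge1-\gamma$ such that each $\omega\in\overline\Omega$ with $h(\omega)>-\delta$ satisfies*

*(a) $|U_T(f_\mu,\omega)-U_T(f_{\tilde\mu},\omega)|<\varepsilon$ for all $T>T_0$;*

*(b) $|U_r(f_\mu,\omega)-U_r(f_{\tilde\mu},\omega)|<\varepsilon$ for all $r\in(r_0,1)$.*

Taking $\gamma=\varepsilon$ gives the theorem of Lehrer and Smorodinsky, with $\overline\Omega$ chosen after $u$, as Example 2 requires.

## 4. Proofs

We need only the following case of the Hoeffding–Azuma inequality, and we include its usual proof.

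**Lemma 1.** *Let $\nu$ be a probability measure and let $u$ be $M$-bounded. For every strategy $g$, every $\eta>0$ and every $T$,*

$$\nu\big(U_T(g)-U_T(f_\nu)\ge\eta\big)\le e^{-\eta^2T/(8M^2)}.$$

**Proof.** Put $X_t=(u_t(g)-u_t(f_\nu))/(2M)$ and $\lambda=\eta/(2M)$. Then $|X_t|\le1$, and optimality gives $E_\nu(X_t\mid\mathcal F_{t-1})\le0$. By convexity, $e^{\lambda x}\le\cosh\lambda+x\sinh\lambda$ on $[-1,1]$, so

$$E_\nu(e^{\lambda X_t}\mid\mathcal F_{t-1})\le\cosh\lambda\le e^{\lambda^2/2}.$$

Successive conditioning gives $E_\nu\, e^{\lambda(X_1+\dots+X_T)}\le e^{\lambda^2T/2}$. By Markov's inequality, $\nu(X_1+\dots+X_T\ge\lambda T)\le e^{-\lambda^2T/2}$, which is the claim. ■

**Proof of Theorem 1.** Fix $\eta\in(0,\varepsilon)$ such that $c=\eta^2/(8M^2)>\delta$, and let

$$G_T=\{\omega:\ \mu(P_T(\omega))\le e^{\delta T}\tilde\mu(P_T(\omega))\}.$$

A path with $h>-\delta$ lies in $G_T$ for all large $T$. The events $N_n=\{h>-\delta\}\setminus\bigcap_{T>n}G_T$ therefore decrease to the empty set, and we can choose $T_0$ with

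$$\mu(N_{T_0})+\sum_{T>T_0}2e^{-(c-\delta)T}\le\gamma. \tag{1}$$

Now let $u$, $f_\mu$ and $f_{\tilde\mu}$ be given, and put $\Delta_T=U_T(f_\mu)-U_T(f_{\tilde\mu})$. The event $G_T\cap\{\Delta_T\ge\eta\}$ is a union of atoms $P$ of $\mathcal F_T$, each satisfying $\mu(P)\le e^{\delta T}\tilde\mu(P)$. Hence Lemma 1, applied once to $\mu$ and once to $\tilde\mu$, gives

$$\mu\big(G_T\cap\{|\Delta_T|\ge\eta\}\big)\le\mu(\Delta_T\le-\eta)+e^{\delta T}\tilde\mu(\Delta_T\ge\eta)\le2e^{-(c-\delta)T}. \tag{2}$$

Let $\overline\Omega$ be the complement of $N_{T_0}\cup\bigcup_{T>T_0}\big(G_T\cap\{|\Delta_T|\ge\eta\}\big)$. By (1) and (2), $\mu(\overline\Omega)\ge1-\gamma$. If $\omega\in\overline\Omega$ and $h(\omega)>-\delta$, then for every $T>T_0$ we have $\omega\in G_T$, and so $|\Delta_T(\omega)|<\eta$. This proves (a).

For (b), substitute $r^t=(1-r)\sum_{T\ge t}r^T$ in the definition of $U_r$ and exchange the absolutely convergent sums:

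$$U_r(f_\mu)-U_r(f_{\tilde\mu})=\sum_{T\ge1}(1-r)^2\,Tr^T\,\Delta_T .$$

The weights $(1-r)^2Tr^T$ add up to $r<1$, and $|\Delta_T|\le2M$ for every $T$. At the same $\omega$, therefore,

$$|U_r(f_\mu,\omega)-U_r(f_{\tilde\mu},\omega)|\le2MT_0^2(1-r)^2+\eta. \tag{3}$$

It remains to choose $r_0\in(0,1)$ with $2MT_0^2(1-r_0)^2<\varepsilon-\eta$. Like $T_0$, it does not depend on $u$ or on the strategies. ■

## 5. Final remarks

### 5.1. The constant

The factor $1/8$ in Theorem 1 cannot be replaced by any $\kappa>1/8$. Choose $\theta\in(0,1)$ with $8\kappa\theta^2>1$, and in Example 1 set $\varepsilon=2\theta Mx$. For small $x$ we have $k(x)<4\kappa\theta^2x^2=\kappa\varepsilon^2/M^2$, so we may take $\delta$ strictly between $k(x)$ and $\kappa\varepsilon^2/M^2$. Then almost surely $h>-\delta$, and yet the average loss converges to $2Mx>\varepsilon$.

### 5.2. Merging and day to day losses

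Merging was not used above, but it can be recovered from the theorem. Let $d_t=\max_{C\subset\Omega}|\mu_t(C)-\tilde\mu_t(C)|$ be the error of the forecast for stage $t$.

**Proposition 1.** *Fix $\mu$ and $\tilde\mu$, let $\alpha,\gamma>0$, and let $0<\delta<\alpha^2/8$. There are a stage $T_1$ and an event $\Omega^*$ with $\mu(\Omega^*)\ge1-\gamma$ such that $\frac1T\sum_{t\le T}d_t(\omega)<2\alpha$ whenever $\omega\in\Omega^*$, $h(\omega)>-\delta$ and $T>T_1$.*

**Proof.** Let $C_t=\{x\in\Omega:\mu_t(x)>\tilde\mu_t(x)\}$, which is determined by the outcomes before stage $t$. With actions $a\in\{0,1\}$, consider the $1$-bounded payoff functions

$$v_t(a)=a\big(\mathbf 1_{\{\omega_t\in C_t\}}-\tilde\mu_t(C_t)\big),\qquad w_t(a)=a\big(\mu_t(C_t)-\mathbf 1_{\{\omega_t\in C_t\}}\big).$$

They satisfy $v_t(1)+w_t(1)=d_t$.

For $v$, always choosing $1$ is $\mu$-optimal and always choosing $0$ is $\tilde\mu$-optimal. By Theorem 1 there is a stage $T_1$ such that, outside an event of $\mu$-probability at most $\gamma/2$, the condition $h>-\delta$ implies $\frac1T\sum_{t\le T}v_t(1)<\alpha$ for all $T>T_1$.

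For $w$, always choosing $0$ is $\mu$-optimal, so Lemma 1 gives $\mu\big(\frac1T\sum_{t\le T}w_t(1)\ge\alpha\big)\le e^{-\alpha^2T/8}$. Increase $T_1$ until the sum of these bounds over $T>T_1$ is at most $\gamma/2$. Let $\Omega^*$ be what remains after removing all these exceptional events, and add the two averages. ■

Take $\alpha=\eta^2/2$ and let $\gamma\to0$. It follows that, at $\mu$-almost every path with $h>-\delta$, the stages with $d_t>\eta$ have upper density at most $\eta$. This is the merging result of Lehrer and Smorodinsky (2000, Proposition 1).

Proposition 1 also shows that the printed order of quantifiers becomes valid when each stage payoff is replaced by its true conditional expectation. For any $M$-bounded $u$ and any optimal strategies, put $D_t=u_t(f_\mu)-u_t(f_{\tilde\mu})$. Optimality of the two strategies gives

$$0\le E_{\mu_t}D_t\le E_{\mu_t}D_t-E_{\tilde\mu_t}D_t\le4Md_t .$$

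Take $\alpha=\varepsilon/(16M)$ and $\gamma=\varepsilon$. On $\Omega^*\cap\{h>-\delta\}$, the average of the expected losses $E_{\mu_t}D_t$ is then below $\varepsilon/2$ for every $T>T_1$. The computation leading to (3) puts their discounted sum below $\varepsilon$ once $2MT_1^2(1-r)^2<\varepsilon/2$. For these losses the single event $\Omega^*$ serves all $M$-bounded payoff functions and all optimal strategies.
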